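# Aggregative LQG Games with Delayed and Privately Distorted Observations: Lower Bounds for Unstable Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the aggregative LQG game of Rajabali, Malhamé and Bolouki (2026), all agents build the same predictor from delayed samples of the empirical mean. We ask how closely this behavior can be reproduced when each agent's samples carry independent Gaussian errors of relative size $\varepsilon$. We assume constant gains, nondegenerate process noise, zero initial states and at least $\varepsilon^{-2/3}$ periods. If the predictor recursion is stable, the least mean-square loss is of order $\varepsilon^2$. If it is unstable, with no eigenvalue on the unit circle, the least loss is of order $1/\log(1/\varepsilon)$ over affine strategies, and $\varepsilon^{2/3}$, up to logarithmic factors, over all strategies. The bounds are uniform in the population size. For crowd following with the stationary terminal weight and at least $1/\varepsilon$ agents, the two unstable rates also govern the increase in total cost.

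## 1. Introduction

A population that learns its own mean state late has to predict it. Rajabali, Malhamé and Bolouki (2026) solve this problem for a linear–quadratic–Gaussian (LQG) game in which the mean is sampled periodically and reported one period later. Their policies rest on a predictor common to all agents, and they find a delay penalty of order $1/N$ for $N$ agents. They name distorted observations as part of their long-term objective.

Several related questions have been studied. Madjidian, Mirkin and Rantzer (2016) solve cooperative problems with delayed or sampled averages that are measured exactly. Jin et al. (2026) treat mean field games with erroneous initial information, and Babichenko (2026) characterizes linear equilibria with private endogenous signals. The phenomenon closest to ours comes from macroeconomics. There, an equilibrium can be fragile when past aggregates cannot be stably inverted to recover the shocks (Baxter, Graham and Wright, 2011; Rondina and Walker, 2013; see also Huo and Pedroni, 2021). That work concerns linear equilibria. In decentralized control, nonlinear strategies can beat linear ones (Witsenhausen, 1968), and quantization can do so by an unbounded factor (Mitter and Sahai, 1999; Park and Sahai, 2013).

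This paper determines how far the predictor-based solution can be carried over to private distortions. The predictor contains a model of the population's recent control effort, and this model can be unstable even when the closed loop is stable. Feedback through the reported mean corrects the average of the agents' predictors, but not the differences between them. We show that no redesign of the strategies restores the usual quadratic dependence on the noise level. We know of no earlier bound on the price of this fragility that covers time-varying or nonlinear strategies.

Some of the tools are borrowed. Chains of situations that some agent cannot tell apart come from the theory of common knowledge (Rubinstein, 1989; Halpern and Moses, 1990). Change of measure was used for lower bounds in decentralized control by Grover, Park and Sahai (2013). Our construction uses a stable stabilizing compensator in the sense of Youla, Bongiorno and Lu (1974), and nested warning zones in the spirit of graded agreement (Feldman and Micali, 1997).

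**Contributions.** For the model of Section 2, under Assumption 1, with $\varepsilon$ small and at least $\varepsilon^{-2/3}$ periods, we prove the following.

(i) *A threshold.* An explicit matrix $M$ decides robustness. The least loss is of order $\varepsilon^2$ exactly when its spectral radius $\rho(M)$ is below one.

(ii) *Lower bounds.* If $\rho(M)>1$, every affine profile loses at least $c/\log(1/\varepsilon)$. Every admissible profile, including nonlinear, asymmetric and history-dependent ones, loses at least $c\,\varepsilon^{2/3}/\log^4(1/\varepsilon)$.

(iii) *Matching strategies.* Periodic restarts attain the affine rate. A protocol that rounds the reports and signals through the mean attains $C\varepsilon^{2/3}\log(1/\varepsilon)$. We do not claim that these profiles are Nash equilibria.

(iv) *Performance analysis.* For crowd following with the stationary terminal weight and $N\ge1/\varepsilon$, the rates in (ii) and (iii) hold for the cost itself. In particular, the lower bounds apply to any Nash equilibrium of that game.

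Section 2 defines the game and Section 3 the loss. Section 4 proves the bounds, and Section 5 converts them into costs. Section 6 gives examples and Section 7 concludes.

## 2. Definition of the Game

There are $N\ge2$ agents with states in $\mathbb R^d$:

$$dx_i=(Ax_i+Bu_i)\,dt+\Sigma\,dw_i,\qquad x_i(0)=0. \tag{1}$$

The $w_i$ are independent standard Wiener processes and $\Sigma$ is invertible. A bar denotes an average over agents. With the control weight absorbed into $B$, the costs are

$$J_i=\mathbb E\Big[\int_0^T\big(|x_i-\Gamma\bar x|_Q^2+|u_i|^2\big)dt+|x_i(T)-\Gamma\bar x(T)|_H^2\Big]. \tag{2}$$

Let $t_j=j\Delta$ and $T=n\Delta$. The innovations of $\bar x$ have size $N^{-1/2}$, so we put $Y_j=\sqrt N\,\bar x(t_j)$. Agent $i$ observes its own state continuously, and at time $t_{j+1}$ it receives

$$Y_{ij}=Y_j+\varepsilon v_{ij}. \tag{3}$$

The $v_{ij}$ are standard Gaussian vectors, independent of each other and of the $w_i$. The case $\varepsilon=0$ is the information structure of Rajabali et al. (2026).

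We work on the space of outcomes $\omega=(x,v)$. The filtration $\mathcal F_t$ is generated by all of $v$ and the states up to time $t$. Let $\mathbb P_0$ be the law of the uncontrolled system.

**Definition 1.** A strategy is a progressively measurable function of the agent's own path and its received reports. A profile is *admissible* if (1) has a weak solution, with law $\mathbb P$, such that each $\int_0^T|u_i|^2dt$ is $\mathbb P$-integrable and $\mathbb P_0$-almost surely finite. It is *affine* if each $u_i(t)$ is an affine function of the agent's data. The coefficients are deterministic and may vary with $i$ and $t$.

## 3. Predictor-Driven Error Equations

The policy of Rajabali et al. (2026) has a gain $K=B^\top P$ on the agent's state and a gain $F=B^\top\alpha$ on the predictor. Here $P$ and $\alpha$ solve their two Riccati equations. For constant gains, set

$$A_c=A-BK,\quad A_p=A_c-BF,\quad \Phi=e^{A_c\Delta},\quad \Phi_p=e^{A_p\Delta},\quad M=\Phi_p-\Phi .$$

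**Assumption 1.** The gains $K$ and $F\ne0$ are constant, and $M$ has no eigenvalue of modulus one.

Constant gains correspond to stationary Riccati solutions. They are the exact finite-horizon gains in the setting of Section 5.

Below, $c$ and $C$ denote positive constants that depend only on $A,B,\Sigma,K,F,\Delta$. We write $\lambda=\log(1/\varepsilon)$ and always assume that $\varepsilon>0$ is smaller than such a constant.

Differentiating $e^{A_c(t-s)}e^{A_ps}$ in $s$ gives

$$-\int_0^te^{A_c(t-s)}BFe^{A_ps}ds=e^{A_pt}-e^{A_ct}. \tag{4}$$

Their policy on $[t_j,t_{j+1})$, and the update of their "virtual measurement" $\hat x_j$, therefore read

$$u_i=-Kx_i-Fe^{A_p(t-t_j)}\hat x_j,\qquad \hat x_{j+1}=M\hat x_j+\Phi\bar x(t_j),\qquad \hat x_0=0. \tag{5}$$

We call (5), run with exact reports, the *nominal policy*.

For an arbitrary profile put $f_i=u_i+Kx_i$. For $t\in[t_j,t_{j+1})$, with $t_{-1}=0$, split the mean as $\bar x=m+e$, where

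$$m(t)=e^{A_c(t-t_{j-1})}\bar x(t_{j-1})+\int_{t_{j-1}}^te^{A_c(t-s)}B\bar f\,ds,\qquad e(t)=\int_{t_{j-1}}^te^{A_c(t-s)}\Sigma\,d\bar w. \tag{6}$$

Thus $m$ is the mean with the not yet reported noise removed.

**Definition 2.** The *residual* of agent $i$ and the *loss* of the profile are

$$g_i=f_i+Fm,\qquad \mathcal L=\frac1n\sum_{i=1}^N\mathbb E\int_0^T|g_i|^2dt .$$

**Lemma 1.** *Let $Z_j=\sqrt N\,m(t_j)$. Along every outcome,*

$$Z_{j+1}=\Phi Y_j+\sqrt N\int_{t_j}^{t_{j+1}}e^{A_c(t_{j+1}-s)}B\bar f\,ds, \tag{7}$$

$$Z_{j+1}=MZ_j+\Phi Y_j+\sqrt N\int_{t_j}^{t_{j+1}}e^{A_p(t_{j+1}-s)}B\bar g\,ds. \tag{8}$$

*The nominal policy has zero residuals.*

*Proof.* Equation (7) is (6) at $t_{j+1}$. Within a period, $\dot m=A_cm+B\bar f=A_pm+B\bar g$. Computing $m(t_{j+1}^-)$ in both ways and substituting in (7) gives (8).

Under (5), suppose $m(t_j)=\hat x_j$. Then (4) gives $m(t)=e^{A_p(t-t_j)}\hat x_j$ on that period. The residuals vanish there, and (8) gives $m(t_{j+1})=\hat x_{j+1}$. ∎

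**Remark 1.** Let $(x^0,u^0)$ be the nominal trajectory driven by the same Wiener processes. Then

$$g_i=(u_i-u_i^0)+K(x_i-x_i^0)+F(\bar x-\bar x^0).$$

Hence $\frac1n\sum_i\mathbb E\int(|x_i-x_i^0|^2+|u_i-u_i^0|^2)\,dt\ge c\mathcal L$. The average of the $x_i-x_i^0$ and the deviations from it solve linear equations with matrices $A_p$ and $A_c$, driven by the residuals. If both matrices are Hurwitz, this distance is therefore also at most $C\mathcal L$.

## 4. Loss Analysis Over Time Windows

### 4.1 Shifted outcomes

Fix an admissible profile, an integer $W$ with $3\le W\le n$, and any $\ell>2W\mathcal L$. There are at least $n/(2W)$ disjoint windows of $W$ periods, so one of them has $\sum_i\mathbb E\int|g_i|^2dt\le\ell$. Renumber the sampling times so that it is $[t_0,t_W]$.

Label as 1 and 2 the two agents that contribute least on this window. Each contributes at most $\ell/(N-1)\le 2\ell/N$. Define

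$$\|g\|_t^2=\int_{t_0}^t\Big(\sum_i|g_i|^2+N|g_1|^2+N|g_2|^2\Big)ds .$$

Markov's inequality gives, for $b>0$,

$$\mathbb P(\|g\|_{t_W}\ge b)\le5\ell/b^2. \tag{9}$$

We evaluate the same strategies at different outcomes. A *shift* is a deterministic $h=(h^x,h^v)$, where $h^x$ is continuous, piecewise linear and zero at time 0. Shifts preserve null sets. The size of a shift at $\omega$ is given by

$$\kappa_t(\omega,h)^2=|h^v|^2+\sum_i\int_0^t\Big|\Sigma^{-1}\Big(A_ch_i^x-\dot h_i^x+B\big(f_i(\omega+h)-f_i(\omega)\big)\Big)\Big|^2ds .$$

**Lemma 2.** *Let $\sigma\le T$ be a stopping time, $\mathcal A\in\mathcal F_\sigma$ and $\Lambda\ge1$. If $\kappa_\sigma(\cdot,h)\le\kappa$ on $\mathcal A$, then*

$$\mathbb P(\mathcal A)\le e^{\kappa\Lambda+\kappa^2/2}\,\mathbb P(\mathcal A+h)+e^{-\Lambda^2/2}.$$

*The factor $e^{\kappa\Lambda+\kappa^2/2}$ is less than 2 when $\kappa\le1/(2\Lambda)$.*

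The proof is in Appendix A. We need two particular shifts. Fix $\xi\in\mathbb R^d$, and let $\chi$ be the tent function supported on $[t_0,t_2]$ with $\chi(t_1)=1$.

- The shift $h$ adds $\frac{\sqrt N}{N-1}\chi(t)\xi$ to $x_i(t)$ for each $i\ne1$. It raises $Y_1$ by $\xi$ and changes no other $Y_j$.
- The shift $h'$ adds $-\xi/\varepsilon$ to $v_{11}$, the error in agent 1's report of $Y_1$.

Then $h+h'$ leaves the data of agent 1 unchanged, and $h'$ leaves the data of agent 2 unchanged. Also $\sum_i\int|A_ch_i^x-\dot h_i^x|^2dt\le C$, uniformly in $N$.

For $s\ge0$, let $\delta$ denote the value at $\omega+sh$ minus the value at $\omega$, and put $\beta_k=\|\delta g\|_{t_k}$.

When $\rho(M)>1$, let $\Pi$ be the spectral projection onto the unstable subspace of $M$. Give that subspace a norm such that $|My|_*\ge\theta|y|_*$ for some $\theta>1$. Choose $\xi$ so that $\Phi\xi$ is a unit vector of this subspace, and put $D_k=|\Pi\,\delta Z_k|_*$.

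The next lemma says that, unless the residuals intervene, the two outcomes separate exponentially.

**Lemma 3.** *Let $\rho(M)>1$. For $2\le k\le l\le W$,*

$$D_2\ge s-C\beta_2,\qquad D_l\ge\theta^{l-k}(D_k-C\beta_l), \tag{10}$$

$$\kappa_{t_k}(\omega,sh)\le C(s+D_k+\beta_k). \tag{11}$$

*Proof.* We have $\delta Z_0=0$. By (8) and $N|\delta\bar g|^2\le\sum_i|\delta g_i|^2$,

$$\delta Z_{j+1}=M\,\delta Z_j+s\Phi\xi\,\mathbf 1_{\{j=1\}}+r_j,\qquad\sum_{j<k}|r_j|^2\le C\beta_k^2 .$$

This gives the bound on $D_2$. It also gives $D_{j+1}\ge\theta D_j-C|r_j|$ for $j\ge2$, and iterating proves (10).

Next, solve the stable component forward from $0$ and the unstable component backward from $k$. Both kernels decay geometrically. Young's convolution inequality then gives $\sum_{j\le k}|\delta Z_j|^2\le C(s^2+D_k^2+\beta_k^2)$.

Since $\dot m=A_pm+B\bar g$ within each period, the same bound holds for $N\int_{t_0}^{t_k}|\delta m|^2dt$. Finally, $\delta f_i=\delta g_i-F\delta m$ gives (11). ∎

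In contrast, a shift small enough to be mistaken for distortion rarely causes a separation.

**Lemma 4.** *There is $c_0>0$ with the following property. Let $\Lambda\ge1$, $0<b\le c_0/\Lambda$ and $0\le s\le c_0\varepsilon/\Lambda$. Put*

$$\omega^0=\omega,\qquad\omega^1=\omega+s(h+h'),\qquad\omega^2=\omega+sh .$$

*Outside an event of probability at most $25\ell/b^2+2e^{-\Lambda^2/2}$, we have $\|g(\omega^r)\|_{t_W}<b$ for $r=0,1,2$, and $|\delta Z_W|\le C(s+b)$.*

*Proof.* For $r=1,2$, let $\delta_r$ denote the value at $\omega^r$ minus the value at $\omega^{r-1}$. Agent $r$ has the same data at these two outcomes, so $\delta_rf_r=0$. Since $f_i-g_i$ does not depend on $i$,

$$\delta_rf_i=\delta_rg_i-\delta_rg_r,\qquad\text{so}\qquad\sum_i\int_{t_0}^t|\delta_rf_i|^2ds\le2\|\delta_rg\|_t^2 . \tag{12}$$

Let $\sigma$ be the first time at which one of the three norms $\|g(\omega^r)\|_t$ reaches $b$, or $t_W$ if none does. By (12), both $s(h+h')$ and $sh$ have size $\kappa_\sigma\le C(s/\varepsilon+b)$. This is at most $1/(2\Lambda)$ if $c_0$ is small.

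Let $\mathcal A_r=\{\|g(\omega^r)\|_\sigma=b\}\in\mathcal F_\sigma$. The map $\omega\mapsto\omega^r$ sends $\mathcal A_r$ into the event in (9). Hence $\mathbb P(\mathcal A_0)\le5\ell/b^2$, and Lemma 2 gives $\mathbb P(\mathcal A_r)\le10\ell/b^2+e^{-\Lambda^2/2}$ for $r=1,2$.

Outside these three events, all three norms stay below $b$. The bound on $\delta Z_W$ then follows from (7) and (12). ∎

In the next two subsections $W=\lceil C_*\lambda\rceil$, where $C_*$ is a large constant determined by $\theta$.

### 4.2 Lower bound for affine profiles

**Proposition 1.** *Under Assumption 1, if $\rho(M)>1$ and $n\ge W$, every admissible affine profile has $\mathcal L\ge c/\lambda$.*

*Proof.* It suffices to show that $\ell$ cannot be smaller than a certain constant. Suppose it is. For an affine profile, $D_k$, $\beta_k$ and $\kappa_k=\kappa_{t_k}(\omega,sh)$ are deterministic and proportional to $s$. We use these symbols for their values at $s=1$.

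Apply Lemma 4 with $\Lambda=3$, $b=c_0/3$ and $s=c_0\varepsilon/3$. Its exceptional event has probability below one, so $D_W\le C/\varepsilon$.

Now take any $s$ with $s\kappa_k\le1/6$. By (9) and Lemma 2 with $\Lambda=3$, the probability that $\|g\|_{t_k}$ exceeds $10\sqrt\ell$ at $\omega$ or at $\omega+sh$ is at most $0.15+e^{-9/2}<1$. Thus $s\beta_k\le20\sqrt\ell$, and so $\beta_k\le120\sqrt\ell\,\kappa_k$. With (11) and $\ell$ small, this gives

$$\beta_k\le C\sqrt\ell\,(1+D_k).$$

Substituting in (10) gives $D_2\ge1/2$ and, inductively, $D_{k+1}\ge\sqrt\theta\,D_k$. Hence $D_W\ge\frac12\theta^{(W-2)/2}$. For large $C_*$ this contradicts $D_W\le C/\varepsilon$. ∎

### 4.3 Lower bound for arbitrary profiles

A nonlinear profile can keep nearby outcomes together except on a rare event. We show that doubling the shift can only about double the probability of that event. The probability is at most about $\ell$ for a shift of size $\varepsilon$, and it must be of order one for a shift of size $C\sqrt\ell$. This forces $\ell\cdot\sqrt\ell/\varepsilon\gtrsim1$, which is the source of the exponent $2/3$.

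**Proposition 2.** *Under Assumption 1, if $\rho(M)>1$ and $n\ge W$, every admissible profile has $\mathcal L\ge c\,\varepsilon^{2/3}\lambda^{-4}$.*

*Proof.* Put $\Lambda=\sqrt{2\lambda}$, so that $e^{-\Lambda^2/2}=\varepsilon$. Let $\tau=c_1\lambda^{-3/2}$ and $b=c_2\tau$, where $c_1,c_2\le 1$ are small constants. For $0\le s\le\tau$ and $2\le k\le W$, define

$$G(s,k)=\big\{\|g(\omega)\|_{t_k}<b,\ \ \|g(\omega+sh)\|_{t_k}<b,\ \ D_k\le\tau\big\}\in\mathcal F_{t_k},$$

and let $p(s,k)=1-\mathbb P(G(s,k))$. On $G(s,k)$, (11) gives $\kappa_{t_k}(\omega,sh)\le C\tau$. For small $c_1$, Lemma 2 therefore yields

$$\mathbb P(\mathcal A)\le(1+1/\lambda)\,\mathbb P(\mathcal A+sh)+\varepsilon\qquad\text{for }\mathcal A\in\mathcal F_{t_k},\ \mathcal A\subset G(s,k). \tag{13}$$

*Step 1: a small shift.* Let $s_0=\tau\varepsilon$ and $p_0=25\ell/b^2+3\varepsilon$. Outside the exceptional event of Lemma 4, we have $D_W\le C(s_0+b)\le\tau$, provided $c_2$ is small. Hence

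$$p(s_0,W)+\varepsilon\le p_0 .$$

*Step 2: doubling.* Fix an integer $k_0$ with $\theta^{k_0}\ge4$, and let $k\ge k_0+2$ and $2s\le\tau$. On $G(s,k)$, (10) gives

$$D_{k-k_0}\le\tau/4+Cb\le\tau/2 .$$

If $\omega$ and $\omega+sh$ both lie in $G(s,k)$, the triangle inequality therefore puts $\omega$ in $G(2s,k-k_0)$.

Apply (13) to $\mathcal A=\{\omega\in G(s,k):\omega+sh\notin G(s,k)\}$, whose translate lies outside $G(s,k)$. We obtain

$$p(2s,k-k_0)+\varepsilon\le(2+1/\lambda)\big(p(s,k)+\varepsilon\big).$$

If $2^J\le1/\varepsilon$, then $(1+1/(2\lambda))^J\le3$. Iterating gives

$$p(2^Js_0,\,W-Jk_0)\le3\cdot2^Jp_0 . \tag{14}$$

We take $C_*$ large enough that $\theta^{W-Jk_0-2}\ge1/\varepsilon$ for all such $J$.

*Step 3: a large shift.* If $p_0>1/6$, then $\ell\ge c\tau^2$, which is more than we need. Otherwise choose $J\ge0$ with $1/12<2^Jp_0\le1/6$. Then $2^J\le1/\varepsilon$. Put $s=2^Js_0$ and $k=W-Jk_0$. By (14), $\mathbb P(G(s,k))\ge1/2$.

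By (9) and (13), the part of $G(s,k)$ on which $\|g\|_{t_k}$ exceeds $10\sqrt\ell$ at $\omega$ or at $\omega+sh$ has probability at most $0.15+\varepsilon$. So $\beta_k\le20\sqrt\ell$ on a part of $G(s,k)$ of positive probability. There, (10) gives

$$\frac{\tau\varepsilon}{12p_0}\le s\le\theta^{2-k}\tau+C\beta_k\le\varepsilon+C\sqrt\ell .$$

Consequently,

$$\tau\varepsilon\le C\,(\ell/\tau^2+\varepsilon)(\sqrt\ell+\varepsilon).$$

If $\ell\le\tau^2\varepsilon$, the right side is at most $C\varepsilon^{3/2}$, which is impossible for small $\varepsilon$. Thus $\ell>\tau^2\varepsilon$, and the inequality becomes $\tau\varepsilon\le C\ell^{3/2}/\tau^2$. This gives $\ell\ge c\,\tau^2\varepsilon^{2/3}$. Letting $\ell$ decrease to $2W\mathcal L$ completes the proof. ∎

### 4.4 Restarting the virtual measurement

We return to the original time indices. For the upper bounds, agent $i$ computes a vector $\eta_{ij}$ from the reports received by time $t_j$ and plays

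$$u_i=-Kx_i-N^{-1/2}Fe^{A_p(t-t_j)}\eta_{ij}\qquad\text{on }[t_j,t_{j+1}). \tag{15}$$

Let $e_j=\sqrt N\,e(t_j)$. Then $e_0=0$, and the other $e_j$ are independent Gaussian vectors with a common nonsingular covariance that does not depend on $N$. By (4) and (7),

$$Y_j=Z_j+e_j,\qquad Z_{j+1}=\Phi Y_j+M\bar\eta_j . \tag{16}$$

Also by (4), $\sqrt N g_i(t_j+t)=F\big[e^{A_ct}(Z_j-\bar\eta_j)+e^{A_pt}(\bar\eta_j-\eta_{ij})\big]$ for $0\le t<\Delta$. Hence

$$\mathcal L\le\frac{C}{nN}\sum_{i,j}\mathbb E|\eta_{ij}-Z_j|^2 . \tag{17}$$

**Proposition 3.** *If $\rho(M)<1$, running (5) on each agent's own reports gives $\mathcal L\le C\varepsilon^2$. If $\rho(M)>1$, some affine profile has $\mathcal L\le C/\lambda$.*

*Proof.* Start from $\eta_{i0}=0$. Consider two updates, whose errors follow from (16):

$$\begin{aligned}\text{continue: }\ \eta_{i,j+1}&=M\eta_{ij}+\Phi Y_{ij},&\eta_{i,j+1}-Z_{j+1}&=M(\eta_{ij}-\bar\eta_j)+\varepsilon\Phi v_{ij};\\ \text{restart: }\ \eta_{i,j+1}&=\Phi_pY_{ij},&\eta_{i,j+1}-Z_{j+1}&=M(Y_j-\bar\eta_j)+\varepsilon\Phi_pv_{ij}.\end{aligned} \tag{18}$$

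Under the first update, the disagreement $\eta_{ij}-\bar\eta_j$ obeys a recursion with matrix $M$ and input $\varepsilon\Phi(v_{ij}-\bar v_j)$. If $\rho(M)<1$, its mean square stays below $C\varepsilon^2$. This proves the first claim.

If $\rho(M)>1$, restart whenever $j+1$ is a multiple of $n_1=\lfloor\lambda/(2\log(2\|M\|))\rfloor$, and continue otherwise. The root-mean-square disagreement is at most $C\varepsilon(2\|M\|)^{n_1}\le C\sqrt\varepsilon$. So a continuation has mean-square error at most $C\varepsilon$.

Each restart follows a continuation, so at a restart $Y_j-\bar\eta_j=e_j-\varepsilon\Phi\bar v_{j-1}$. Its mean-square error is therefore at most $C$. Now (17) gives $\mathcal L\le C\varepsilon+C/n_1$. ∎

To do better, the agents round their reports, which usually makes the reports identical. They then need to restart only when the rounding may have split them. An agent that suspects a split briefly pushes the mean, and the others can detect the push.

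A fallback predictor limits the damage when this fails. Let $z$ be the one-step delay operator, with all sequences zero at negative indices. Fix an integer $\nu>\|M\|$ and define

$$V=\sum_{l=1}^{\nu}\binom\nu l\nu^{-l}(zM)^{l-1},\qquad\mathcal S=I-V\,(I-z\Phi_p).$$

The polynomial $\mathcal S$ has no constant term, so agent $i$ knows $(\mathcal SY_i)_j$ at time $t_j$.

Put $R_0=C_0\sqrt\lambda$, $R_1=5\|M\|R_0$ and $R_2=C_0'R_0$. The constants $C_0$ and $C_0'$, and a constant integer $j_0$, are fixed in Appendix B. Choose a vector $\psi$ with $|M\psi|=4R_1$ and $|\psi|\le4R_1$. Let $[\,\cdot\,]$ denote coordinatewise rounding to the grid of mesh $\mu=\varepsilon^{1/3}R_0$, and let $\partial$ be the union of the boundaries of the rounding cells.

> **Algorithm 1: Rounding with warnings (agent $i$).**
>
> Divide time into epochs of $n_2=\lceil\varepsilon^{-2/3}\rceil$ periods, and count $j$ from the start of the current epoch.
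>
> **Phase I ($j<j_0$).** Use $\eta_{ij}=(\mathcal SY_i)_j$, with no warnings or detections. At the end, initialize a register by $\zeta_{i,j_0}=\Phi_p[Y_{i,j_0-1}]$.
>
> **Phase II ($j\ge j_0$).**
>
> 1. *Control.* The intended value is $\zeta_{ij}+\psi$ if the agent had a warning at $j-1$, and $\zeta_{ij}$ otherwise. Let $\eta_{ij}$ be its projection onto the ball of radius $R_2$ about $(\mathcal SY_i)_j$.
> 2. *Tests.* When $Y_{ij}$ arrives, record a *warning* at $j$ if $\operatorname{dist}(Y_{ij},\partial)\le2\varepsilon R_0$. Record a *detection* at $j$ if $|Y_{ij}-\zeta_{ij}|>2R_1$.
> 3. *Update.* If the agent had a detection at $j-1$, set $\zeta_{i,j+1}=\Phi_p[Y_{ij}]$. Otherwise set $\zeta_{i,j+1}=M\zeta_{ij}+\Phi[Y_{ij}]$.

**Proposition 4.** *If $\rho(M)>1$ and $n\ge\varepsilon^{-2/3}$, Algorithm 1 has $\mathcal L\le C\varepsilon^{2/3}\lambda$.*

The proof is in Appendix B. Propositions 1–4, together with the quadratic lower bound of Appendix C, give the main result.

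**Theorem 1.** *Suppose Assumption 1 holds. Let $\mathcal L^*$ and $\mathcal L^{\rm aff}$ be the infima of $\mathcal L$ over admissible profiles and over admissible affine profiles. There are $c,C,\varepsilon_0>0$ such that the following hold for all $0<\varepsilon\le\varepsilon_0$, $N\ge2$ and $n\ge\varepsilon^{-2/3}$.*

*(a) If $\rho(M)<1$, then $c\,\varepsilon^2\le\mathcal L^*\le\mathcal L^{\rm aff}\le C\varepsilon^2$.*

*(b) If $\rho(M)>1$, then*

$$\frac{c}{\log(1/\varepsilon)}\le\mathcal L^{\rm aff}\le\frac{C}{\log(1/\varepsilon)},\qquad\frac{c\,\varepsilon^{2/3}}{\log^4(1/\varepsilon)}\le\mathcal L^*\le C\varepsilon^{2/3}\log(1/\varepsilon).$$

**Remark 2.** The obstruction comes from reporting only the mean state. Suppose agent $i$ also receives the mean predictor $\bar\eta_j+\varepsilon v'_{ij}$ at $t_{j+1}$, with a new standard Gaussian error. The update $\eta_{i,j+1}=M(\bar\eta_j+\varepsilon v'_{ij})+\Phi Y_{ij}$ has error $\varepsilon(Mv'_{ij}+\Phi v_{ij})$. Hence $\mathcal L\le C\varepsilon^2$ for every $M$.

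## 5. Performance Evaluation

Consider crowd following, $\Gamma=I$. Suppose $A^\top P+PA-PBB^\top P+Q=0$ has a stabilizing solution $P$, and take $H=P$. The two Riccati equations then have the constant solutions $P$ and $\alpha=-P$. Thus $K=B^\top P$, $F=-K$ and $A_p=A$.

Let $J_i^0$ be the cost of the nominal policy with exact reports. Define the *distortion penalty* of a profile as

$$\mathcal P=\frac1n\sum_i(J_i-J_i^0).$$

**Theorem 2.** *In this setting, every admissible profile satisfies*

$$|\mathcal P-\mathcal L|\le C\sqrt{\mathcal L/N}. \tag{19}$$

*If the hypotheses of Theorem 1(b) hold, $\varepsilon$ is small enough and $N\ge1/\varepsilon$, then $\mathcal L/2\le\mathcal P\le2\mathcal L$. Both rates in Theorem 1(b) then hold for $\mathcal P$.*

*Proof.* Write $\tilde x_i=x_i-\bar x$ and $\tilde u_i=u_i-\bar u$. Then $\tilde u_i+K\tilde x_i=g_i-\bar g$ and $\bar u=\bar g-Ke$. Applying Itô's formula to $|\tilde x_i|_P^2$ and completing the square gives

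$$\sum_iJ_i=(N-1)T\operatorname{tr}(\Sigma^\top P\Sigma)+\mathbb E\int_0^T\Big(\sum_i|g_i-\bar g|^2+N|\bar g-Ke|^2\Big)dt .$$

The law of $e$ does not depend on the profile, and the nominal residuals vanish. Therefore

$$n(\mathcal P-\mathcal L)=-2N\,\mathbb E\int_0^T\bar g^\top Ke\,dt. \tag{20}$$

Fix $j$, and let a superscript $\circ$ denote subtraction of the conditional mean given $\mathcal F_{t_{j-1}}$. On $[t_j,t_{j+1})$ the process $e$ has conditional mean zero. We may therefore replace $\bar g$ by $\bar g^\circ$ in (20) on that period.

All reports received before $t_{j+1}$ are $\mathcal F_{t_{j-1}}$-measurable. The Girsanov density on $[t_{j-1},t_{j+1})$ thus factors over agents, and the $f_i^\circ$ are conditionally independent there. Since $f_i-\bar f=g_i-\bar g$,

$$\mathbb E|\bar f^\circ|^2=\frac1{N(N-1)}\sum_i\mathbb E|f_i^\circ-\bar f^\circ|^2\le\frac2{N^2}\sum_i\mathbb E|g_i|^2 .$$

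By (6), $\int_{t_j}^{t_{j+1}}|\bar g^\circ|^2dt\le C\int_{t_{j-1}}^{t_{j+1}}|\bar f^\circ|^2dt$. Summing over $j$ bounds $\mathbb E\int_0^T|\bar g^\circ|^2dt$ by $Cn\mathcal L/N^2$. Also $\mathbb E\int_0^T|e|^2dt\le Cn/N$. The Cauchy–Schwarz inequality in (20) now gives (19).

If $N\ge1/\varepsilon$, Proposition 2 gives $N\mathcal L\ge c\,\varepsilon^{-1/3}\lambda^{-4}$. For small $\varepsilon$, the right side of (19) is then at most $\mathcal L/2$. ∎

For a concrete scale, let the errors in the reports of $\bar x$ have standard deviation $1/N$. Then $\varepsilon=N^{-1/2}$. Take $N$ large and $n\ge N^{1/3}$. Under Assumption 1, the extra cost per agent and per period, $\mathcal P/N$, is as follows.

| Case | Strategies | Extra cost |
|---|---|---|
| $\rho(M)<1$ | policy (5) on own reports | $O(N^{-2})$ |
| $\rho(M)>1$ | best admissible | $N^{-4/3}$, up to logarithms |
| $\rho(M)>1$ | best affine | of order $1/(N\log N)$ |

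In the last row, errors far smaller than the fluctuations of the mean cost as much as the delay itself, up to one logarithm.

## 6. Examples

Both examples use the setting of Section 5.

*Scalar agents.* With the scalar parameters $a,b,q,r$ of Rajabali et al. (2026),

$$M=e^{a\Delta}-e^{-\Delta\sqrt{a^2+b^2q/r}} .$$

For $a>0$ this increases from $0$ to $\infty$ with $\Delta$, so there is exactly one critical delay. For $a=b=q=r=1$ it lies between $0.43$ and $0.44$. A scalar model with $A_c<0$ and $A_p<0$ always has $|M|<1$. This includes the stationary gains for $\Gamma=0.8$, the value used in their simulations.

*Agents with inertia.* Take

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad Q=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad\text{so that}\quad P=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

Then

$$M=\begin{pmatrix}1&\Delta\\0&1\end{pmatrix}-e^{-\Delta}\begin{pmatrix}1+\Delta&\Delta\\-\Delta&1-\Delta\end{pmatrix},$$

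with eigenvalues $1-e^{-\Delta}\pm\Delta e^{-\Delta/2}$. The smaller one lies in $(-1,1)$. The larger exceeds one exactly when $\Delta^2e^\Delta>1$, that is, for $\Delta$ above about $0.7035$.

For such a delay, these strict inequalities persist when $A$ is replaced by $A-\gamma I$ with $\gamma>0$ small. Theorems 1(b) and 2 therefore apply to an open set of crowd-following games in which $A$, $A_c$ and $A_p$ are all Hurwitz.

## 7. Conclusion

For constant gains and long horizons, and with no eigenvalue of $M$ on the unit circle, the delayed-observation policy tolerates private distortion at the quadratic rate exactly when its predictor recursion is stable. Otherwise the best affine rate is logarithmic, and the best exponent over all strategies is $2/3$. Reporting the mean predictor along with the mean state restores the quadratic rate. The exact logarithmic factor, the case of eigenvalues on the unit circle, and whether an exact Nash equilibrium attains the exponent $2/3$ remain open.

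## Appendices

### A. Proof of Lemma 2

We use Girsanov's theorem for processes of diffusion type (Liptser and Shiryaev, 2001, Chapter 7). It states that if the drift is almost surely square integrable in time, under both the law of the process and the driftless law, then the two laws are equivalent with the usual exponential density.

Conditionally on $v$, the theorem applies to $\mathbb P$ by Definition 1. It also applies to the law $\mathbb P^h(\mathcal A)=\mathbb P(\mathcal A+h)$, since shifts preserve $\mathbb P_0$-null sets. Under $\mathbb P^h$, the vector $v$ has mean $-h^v$, and $x_i$ has drift $A_c(x_i+h_i^x)+Bf_i(\omega+h)-\dot h_i^x$.

Let $\vartheta_i$ be the vector whose square is integrated in the definition of $\kappa_t$. On $\mathcal F_\sigma$,

$$\frac{d\mathbb P^h}{d\mathbb P}=e^{U-\kappa_\sigma^2/2},\qquad U=-h^v\cdot v+\sum_i\int_0^\sigma\vartheta_i\cdot dw_i .$$

For each $y>0$, the exponential supermartingale bound gives $\mathbb E\,e^{-yU-y^2\kappa_\sigma^2/2}\le1$. We may assume $\kappa>0$. Taking $y=\Lambda/\kappa$ gives

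$$\mathbb P(\mathcal A\cap\{U<-\kappa\Lambda\})\le e^{-\Lambda^2/2}.$$

On the rest of $\mathcal A$ the density is at least $e^{-\kappa\Lambda-\kappa^2/2}$, which proves the inequality. The last assertion follows from $e^{5/8}<2$. ∎

### B. Proof of Proposition 4

*The fallback predictor.* At all times $\eta_{ij}=(\mathcal SY_i)_j+o_{ij}$, where the offset satisfies $|o_{ij}|\le R_2$. Put $X=(I-z\Phi_p)Y$. By (16),

$$X_j=M(\bar\eta_{j-1}-Y_{j-1})+e_j,\qquad(\mathcal SY_i)_j-Z_j=e_j-(VX)_j+\varepsilon(\mathcal Sv_i)_j . \tag{21}$$

Now $\bar\eta-Y=-VX+\varepsilon\mathcal S\bar v+\bar o$ and $I+zMV=(I+zM/\nu)^\nu$. Hence

$$(I+zM/\nu)^\nu X=e+zM(\varepsilon\mathcal S\bar v+\bar o).$$

Since $\nu>\|M\|$, the operator on the left has a causal inverse with geometrically decaying coefficients. It follows that

$$(\mathcal SY_i)_j-Z_j=\Xi_{ij}+\sum_{l\ge1}T_l\,\bar o_{j-l}. \tag{22}$$

Here the $T_l$ are fixed matrices that decay geometrically. The $\Xi_{ij}$ are centered and jointly Gaussian, with uniformly bounded covariances. In particular, on every outcome,

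$$|\eta_{ij}-Z_j|\le|\Xi_{ij}|+CR_2 . \tag{23}$$

Choose $C_0$ so that each of $e_j$, $v_{ij}$, $\bar v_j$, $\Xi_{ij}$ and $\bar\Xi_j$ has norm above $R_0$ with probability at most $\varepsilon^4$. After $C_0'$ has been fixed below, choose $j_0>\nu$ so that $\sum_{l>j_0-\nu}\|T_l\|R_2\le R_0$.

*Good epochs.* Fix an epoch. All indices below lie in it. Call an agent *reliable* if $|v_{ij}|\le R_0$ throughout the epoch. Call an index $j\ge j_0-1$ *critical* if $\operatorname{dist}(Y_j,\partial)\le3\varepsilon R_0$. At a noncritical index, all reliable agents round alike and none records a warning.

The epoch is *good* if the following hold.

- (G1) The vectors $e_j$, $\bar v_j$ and $\bar\Xi_j$ have norm at most $R_0$ throughout, and at most $\varepsilon N$ agents are unreliable.
- (G2) The index $j_0-1$ is not critical, and distinct critical indices differ by at least 5.
- (G3) For each critical $j\ge j_0$, the number $|Y_{j+2}-\zeta_{i_0,j+2}|$ differs from $2R_1$ by more than $\varepsilon R_0$. Here $i_0$ is the first reliable agent.

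An agent is unreliable with probability at most $\varepsilon^3$. By Markov's inequality and a union bound, (G1) fails with probability at most $\varepsilon$.

Given $v$ and the $e_l$ with $l<j$, the vector $Z_j$ and all registers $\zeta_{ij}$ are fixed. The vector $Y_j=Z_j+e_j$ is then a nondegenerate Gaussian. So $j$ is critical with conditional probability at most $C\varepsilon R_0/\mu=C\varepsilon^{2/3}$. Thus (G2) fails with probability at most $C\varepsilon^{2/3}+Cn_2\varepsilon^{4/3}$.

The spherical shell in (G3) has volume at most $C\varepsilon\lambda^{d/2}$. So (G3) fails with probability at most $Cn_2\varepsilon^{2/3}\cdot\varepsilon\lambda^{d/2}$. Altogether, the epoch is good with probability at least $1-C\varepsilon^{2/3}$.

*Behavior in a good epoch.* From now on $i$ ranges over reliable agents. We first describe the evolution for as long as their projections are inactive, and then show that they are never active.

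By (G1), for $j\ge j_0$ the full average $\bar\eta_j$ differs from the reliable average by $O(\varepsilon R_2)=O(\mu)$. Let $a_{ij}=\zeta_{ij}-Z_j$, with reliable average $a_j$. Let $\varphi_j$ be the fraction of reliable agents with a warning at $j$. As in (18),

$$a_{i,j+1}=\begin{cases}M(a_{ij}-a_j)-\varphi_{j-1}M\psi+O(\mu)&\text{for a continuation,}\\ M(e_j-a_j)-\varphi_{j-1}M\psi+O(\mu)&\text{for a restart.}\end{cases} \tag{24}$$

The detection test is applied to

$$Y_{ij}-\zeta_{ij}=e_j-a_{ij}+O(\mu). \tag{25}$$

Call $j$ *clean* if the reliable registers agree at $j$, if $|a_{ij}|\le4\|M\|R_0$, and if no reliable agent had a warning or detection at $j-1$. By (25), no reliable agent has a detection at a clean index.

By (22) and the choice of $j_0$, we have $|\bar\eta_j-Z_j|\le2R_0$ for $j_0-\nu\le j<j_0$. Hence

$$|a_{i,j_0}|\le\|M\|\,|Y_{j_0-1}-\bar\eta_{j_0-1}|+O(\mu)\le3\|M\|R_0+O(\mu).$$

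With (G2), this shows that $j_0$ is clean. If $j$ is clean and not critical, then $a_{i,j+1}=O(\mu)$ and $j+1$ is clean.

Suppose $j$ is clean and critical. The next four indices are not critical, so (24) and (25) give

$$a_{i,j+1}=O(\mu),\qquad a_{i,j+2}=-\varphi_jM\psi+O(\mu),\qquad a_{i,j+3}=O(\mu),$$

with no detection at $j+1$ or $j+3$. The test at $j+2$ is unanimous among reliable agents, for one of two reasons.

- If two of them rounded differently at $j$, then $Y_j$ is within $\varepsilon R_0$ of $\partial$, so $\varphi_j=1$. The tested vector has norm at least $4R_1-R_0-O(\mu)>2R_1$, and all of them record a detection.
- If they all rounded alike at $j$, their registers agree at $j+2$. Then (G3) makes their verdicts agree.

If the verdict is a detection, they all restart from the same rounded report, and $|a_{i,j+4}|\le\|M\|R_0+O(\mu)$. If it is not, their registers never split, and $a_{i,j+4}=O(\mu)$. In both cases $j+4$ is clean.

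It remains to check the projections. Suppose they were inactive before $j$. The description above shows that each intended value at $j$ is within $9R_1$ of $Z_j$. It also shows that $|\bar\eta_l-Z_l|\le9R_1$ for $j_0-\nu\le l<j$. By (21), $|(\mathcal SY_i)_j-Z_j|\le C_1R_0$, where $C_1$ does not depend on $C_0'$ or $j_0$. Taking $R_2=9R_1+C_1R_0$ makes the projections inactive at $j$ as well. This fixes $C_0'$ and closes the induction.

*The loss.* Fix any agent $i$ and any $j>j_0$. We have shown that $|\eta_{ij}-Z_j|\le C\mu$ unless the epoch is not good, the agent is unreliable, or one of $j-4,\dots,j-1$ is critical. These events have total probability at most $C\varepsilon^{2/3}$. Use (23) on them, together with $\mathbb E[|\Xi_{ij}|^2;|\Xi_{ij}|>R_0]\le C\varepsilon^2$. This gives

$$\mathbb E|\eta_{ij}-Z_j|^2\le C\mu^2+C\lambda\varepsilon^{2/3}\le C\lambda\varepsilon^{2/3}.$$

For $j\le j_0$, (23) gives the bound $C\lambda$. Since $n\ge n_2$, such indices form a fraction at most $2(j_0+1)/n_2$ of the horizon. Now (17) proves the proposition. ∎

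### C. The Quadratic Lower Bound

We show that $\mathcal L\ge c\,\varepsilon^2$ whenever $F\ne0$ and $n\ge3$. In Section 4.1 take $W=3$, and choose $\xi$ with $F\Phi\xi\ne0$. Put $\Lambda=3$, $s=c_0\varepsilon/3$ and $b=10\sqrt\ell$. If $b>c_0/3$, then $\ell\ge c\ge c\,\varepsilon^2$.

Otherwise Lemma 4 applies, and its exceptional event has probability below one. Take an outcome outside that event. By (12), $\sqrt N\,\delta_1\bar f$ has $L^2$ norm at most $Cb$ on the window. Since $\delta_1f_1=0$, formula (6) gives

$$\sqrt N\,\delta_1g_1(t)=sFe^{A_c(t-t_1)}\xi+O(b),\qquad t_2\le t<t_3 .$$

The left side has $L^2$ norm at most $2b$. The function $Fe^{A_c(t-t_1)}\xi$ is continuous and nonzero at $t_2$. Thus $s\le Cb$, and again $\ell\ge c\,\varepsilon^2$. Letting $\ell$ decrease to $6\mathcal L$ completes the proof. ∎
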